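# ON DIFFERENTIALS, EFFICIENCY AND RESISTANCE OF MULTIVARIATE LOCATION FUNCTIONALS, WITH APPLICATION TO A TRIMMED MEAN IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the line, the $\varepsilon$-trimmed mean resists outliers, and its asymptotic variance is at most $(1-2\varepsilon)^{-2}$ times that of the mean, without assumptions on the shape of the population. A functional with corresponding properties in $R^d$, with constants free of $d$, is constructed from a continuous-time form of the spectral filter.

For $0<\varepsilon\le 1/10$, the functional $T$ is defined for all distributions and is equivariant under similarity transformations. At every $F$ having no atom of mass greater than $1/2$, it has a differential with respect to the sup norm. For independent observations on such an $F$, and fixed $d$, the statistic $T(F_n)$ is therefore asymptotically normal about $T(F)$ and obeys the law of the iterated logarithm. The asymptotic variance of every linear combination of its coordinates is at most $1+6\varepsilon\log(1/\varepsilon)+O(\varepsilon)$ times that for the sample mean.

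Any proportion of outliers below $\varepsilon-\varepsilon^2$ is resisted. Within total variation distance $\varepsilon/2$ of a distribution with covariance matrix at most $\lambda I$, the bias has the optimal order $\sqrt{\varepsilon\lambda}$.

The logarithm is necessary. Differentiable functionals which take values in the convex hull of the support and resist a proportion $\gamma$ of outliers cannot have, in all dimensions, a variance factor below $1+(2+o(1))\gamma\log(1/\gamma)$. A finite-sample variance bound, with a larger absolute constant, is proved for a related statistic, for all $n\ge8$ and all $d$.

## CONTENTS

1. Introduction
2. A trimming process and its differential
3. An inequality for perturbations of the process
4. Application to robust estimation of location

**1. Introduction.** Consider a location functional $T$ defined on distributions on $R^d$, and let $F_n$ be the sample distribution of independent observations $X_1,\dots,X_n$ on $F$. Boos and Serfling (1977) showed, for $d=1$, how a differential for $T$ with respect to the sup norm leads to conclusions of the two forms

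$$\sqrt n\,[T(F_n)-T(F)]\xrightarrow{d}N(0,\Sigma(T,F)),\tag{1.1}$$

$$\limsup_{n\to\infty}\frac{\sqrt n\,u^\top[T(F_n)-T(F)]}{\sqrt{2\log\log n}}=[u^\top\Sigma(T,F)u]^{1/2}\quad\text{w.p.1}.\tag{1.2}$$

Their object was to cover estimators which reject outliers, including the case of unknown scale, while assuming as little as possible about $F$. They also noted that the method extends to $R^d$. When no model is assumed, $T(F)$ is itself the parameter, and the cost of preferring $T$ to the mean is read from $\Sigma(T,F)$. We ask how small this cost can be kept at all $F$ simultaneously.

On the line there is a classical answer. The $\varepsilon$-trimmed mean has asymptotic variance at most $(1-2\varepsilon)^{-2}\operatorname{Var}_F(X)$, whether or not $F$ is symmetric (Bickel (1965), Bickel and Lehmann (1975)). The corresponding requirement in $R^d$ is

$$u^\top\Sigma(T,F)u\le K\operatorname{Var}_F(u^\top X),\quad\text{all }u\in R^d.\tag{1.3}$$

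Coordinatewise trimming fails (1.3) for every $K$. For example, if two coordinates are independent normal variables and the third is their sum, then the sample means satisfy the same linear relation exactly, while the trimmed means do not.

Resistance also becomes more demanding as $d$ grows. If $F$ is within total variation distance $\varepsilon/2$ of a distribution with mean $\mu$ and covariance matrix at most $\lambda I$, one wants

$$|T(F)-\mu|\le c\sqrt{\varepsilon\lambda}\tag{1.4}$$

with $c$ free of $d$. This order is optimal. It is attained by the filtering algorithms of Diakonikolas *et al.* (2016, 2017) and Steinhardt, Charikar and Valiant (2018).

We show that one functional has all four properties. For $0<\varepsilon\le1/10$ we construct a $T$, equivariant under similarity transformations, which satisfies (1.4). At every $F$ having no atom of mass greater than $1/2$, it also satisfies (1.1), (1.2) and (1.3), with

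$$K=1+6\varepsilon\log(1/\varepsilon)+O(\varepsilon)\tag{1.5}$$

in every dimension (Theorem 4.1). The limit theorems are for fixed $d$. They need no moments, density or symmetry, and no condition on the roots of an estimating equation.

The logarithm in (1.5), which is absent on the line, cannot be removed. Theorem 4.2 gives a lower bound of the same order, with $2$ in place of $6$, for resistant differentiable functionals taking values in the convex hull of the support. For such functionals, the least loss of efficiency that can be guaranteed in all dimensions is thus of exact order $\varepsilon\log(1/\varepsilon)$.

Section 2 defines $T$ and establishes its differential. Section 3 presents the inequality on which the variance bound rests: filtering is nearly a contraction in the Fisher information metric, whatever the dimension. Section 4 applies it, proves the lower bound, and gives a finite-sample form of (1.3) for a related statistic (Theorem 4.3). That section ends with comparisons with the literature.

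**2. A trimming process and its differential.**

2.0. *Preliminary remarks.* Inequalities between symmetric matrices refer to their quadratic forms, and $\langle A,B\rangle=\operatorname{tr}AB$. We write $\delta_x$ for the unit mass at $x$, and $\rho(F,G)=\sup_A|F(A)-G(A)|$ for total variation distance. Let $\mathcal F_d$ be the set of distributions on $R^d$ having no atom of mass greater than $1/2$.

For a finite measure $q\ne0$ with finite second moments, put

$$Z(q)=\int dq,\qquad m(q)=\frac1{Z(q)}\int x\,dq,\qquad C(q)=\int(x-m(q))(x-m(q))^\top dq.$$

The matrix $C(q)$ is not normalized. If $0\neq\nu\le q$, then

$$C(\nu)\le C(q),\tag{2.1}$$

$$Z(\nu)\,|u^\top(m(\nu)-m(q))|\le\big[\min\{Z(\nu),Z(q)-Z(\nu)\}\,u^\top C(q)u\big]^{1/2}.\tag{2.2}$$

The first holds because $u^\top C(q)u=\min_c\int(u^\top x-c)^2dq$. For the second, integrate $u^\top(x-m(q))$ with respect to $\nu$ or $q-\nu$ and apply the Schwarz inequality.

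Fix an even integer $p\ge 2$ with $d^{1/p}\le2$. For symmetric matrices $C\neq0$, put

$$\Psi(C)=(\operatorname{tr}C^p)^{1/p},\qquad M(C)=C^{p-1}/\Psi(C)^{p-1}.$$

With $\Psi(0)=0$, the function $\Psi$ is a norm. It is smooth away from $0$, with gradient $M$. Hence

$$\langle M(C),C\rangle=\Psi(C),\qquad\langle M(C),C_1\rangle\le\Psi(C_1).\tag{2.3}$$

On matrices $C\ge0$, the function $\Psi$ is increasing and lies between the largest eigenvalue and twice that eigenvalue. Also $0\le M(C)\le I$ there.

For a signed measure $\Delta$, let $\|\Delta\|_\infty=\sup_y|\Delta\{x:x\le y\}|$, the order being coordinatewise.

DEFINITION. A functional $T$ has a *differential* at $F$ if

$$T(G)-T(F)=\int T[F;x]\,d(G-F)(x)+o(\|G-F\|_\infty)$$

as $\|G-F\|_\infty\to0$ through distributions $G$, where the *influence curve* $T[F;\cdot]$ is bounded and measurable and has mean $0$ under $F$. □

This is the notion of Boos and Serfling (1977), with their Condition L and with boundedness added. Let $\Sigma(T,F)$ be the covariance matrix of $T[F;X]$ under $F$, and put $\sigma_u^2(T,F)=u^\top\Sigma(T,F)u$. Then

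$$\sigma_u(T,F)=\sup_a\Big|\frac d{d\eta}\,u^\top T((1+\eta a)F)\Big|_{\eta=0},\tag{2.4}$$

the supremum being over bounded $a$ with $\int a\,dF=0$ and $\int a^2dF=1$.

2.1. *The trimming process.* Let $Q$ be a distribution with bounded support, not a point mass. Define measures $q_t=e^{-h_t}Q$, $t\ge0$, by

$$h_0=0,\qquad\frac{\partial h_t(x)}{\partial t}=g_t(x),\qquad g_t(x)=(x-m_t)^\top M_t(x-m_t).\tag{2.5}$$

Here $m_t=m(q_t)$, $C_t=C(q_t)$ and $M_t=M(C_t)$. Thus a point loses weight at a rate given by its squared distance from the current mean, measured mainly in the directions of greatest current variance. Put $Z_t=Z(q_t)$, and call $r(t)=1-Z_t$ the *level* reached at time $t$.

LEMMA 2.1. *Equation* (2.5) *has a unique solution for all* $t\ge0$. *The matrices* $C_t$ *decrease, and*

$$r'(t)=\int g_t\,dq_t=\Psi(C_t)\in(0,1/t].\tag{2.6}$$

*If* $r(\infty)<1$, *then* $q_t$ *decreases to* $(1-r(\infty))\delta_z$ *for some* $z$.

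PROOF. Equation (2.5) is an ordinary differential equation in the space of polynomials of degree at most $2$. Its right side is smooth, since $C(e^{-h}Q)\ne0$. It is bounded, since $0\le M\le I$ and $m$ lies in the convex hull of the support. This gives existence and uniqueness.

Since $g_t\ge0$, the measures $q_t$ decrease, and so does $C_t$ by (2.1). The equalities in (2.6) follow from (2.3), and then $t\Psi(C_t)\le r(t)\le1$. A nonzero limit of $q_t$ therefore has $C=0$. □

For $0\le r\le1/3$, put $q_{(r)}=q_{t(r)}$, where $t(r)$ is the time at which level $r$ is reached. If that level is never reached, put $q_{(r)}=(1-r)\delta_z$, with $z$ as in the lemma. Use the same formula if $Q=\delta_z$. These exceptional cases require $Q$ to have an atom of mass at least $2/3$. Write $m_{(r)}=m(q_{(r)})$ and $C_{(r)}=C(q_{(r)})$.

From now on fix $0<\varepsilon\le1/10$. Introduce the probability density and constant

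$$\omega(r)=\frac{\varepsilon}{(1-3\varepsilon)r^2},\quad\varepsilon\le r\le\tfrac13;\qquad\kappa=\int(1-r)\omega(r)\,dr\ge\tfrac23.$$

DEFINITION. For $Q$ with bounded support,

$$S(Q)=\kappa^{-1}\int_\varepsilon^{1/3}(1-r)\,m_{(r)}\,\omega(r)\,dr.\quad\square\tag{2.7}$$

The reason for the weight $r^{-2}$ will appear in (4.3).

For nondegenerate $Q$, let $S_t(Q)$ be given by (2.7) with $m_{(r)}$ replaced by $m_t$ whenever $r>r(t)$. By (2.2) and (2.6),

$$|S_t(Q)-S(Q)|\le(3/2t)^{1/2}.\tag{2.8}$$

Among distributions on a fixed ball, $S_t$ is weakly continuous at nondegenerate $Q$, by continuous dependence in (2.5). Hence so is $S$. Continuity of $S$ also holds at point masses, since $S(Q)$ is the mean of a distribution bounded by $\frac32Q$. This continuity takes care of the measurability needed below.

2.2. *Definition of the functional $T$.* An arbitrary $F$ is reduced to bounded support by a very light preliminary trimming. Fix a smooth $\chi:R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac12]$, $\chi=1$ on $[\frac34,\infty)$, and $|\chi'|\le5$. Put

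$$w_{\tau,F}(x)=\int e^{-\tau|x-y|^2}dF(y),\qquad s(\tau,F)=1-\int w_{\tau,F}\,dF.$$

Unless $F$ is a point mass, $s(\tau,F)$ has positive derivative in $\tau>0$ and increases from $0$ to $P\{X_1\ne X_2\}$. Let

$$\theta=\varepsilon^2/8,\qquad s_0=\theta e^{-1/\theta}.$$

For $0<s\le\theta$, let $\tau=\tau(s,F)$ solve $s(\tau,F)=s$. If there is no solution, take $\tau=\infty$ and $w_{\infty,F}(x)=F\{x\}$. Let $F^{[s]}$ be the distribution proportional to $\chi(w_{\tau,F})^2F$.

Since $w_{\tau,F}$ vanishes at infinity, the $F^{[s]}$ for $s_0\le s\le\theta$ are supported in a common ball. Markov's inequality gives $F\{w_{\tau,F}<\frac34\}\le4s$, so that

$$F^{[s]}\le F/(1-4s),\qquad\rho(F^{[s]},F)\le4s.\tag{2.9}$$

DEFINITION. For any distribution $F$ on $R^d$,

$$T(F)=\theta\int_{s_0}^{\theta}S(F^{[s]})\,\frac{ds}s.\quad\square\tag{2.10}$$

The weights in (2.10) integrate to $1$, so $T(F)$ lies in the closed convex hull of the support of $F$. A similarity transformation only rescales $t$ and $\tau$, leaving the levels $r$ and $s$ unchanged. Thus $S$ and $T$ are equivariant under translations, orthogonal transformations and scalar dilations.

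2.3. *Differentials for $S$ and $T$.* For a closed ball $B$, let $\mathcal C=C^{d+1}(B)$. We regard measures on $B$ as elements of the dual space $\mathcal C^*$.

LEMMA 2.2. *Let* $Q$ *be a distribution on* $B$ *with no atom of mass* $2/3$ *or more. On the distributions near* $Q$, *the functional* $S$ *agrees with a continuously differentiable map defined on a neighborhood of* $Q$ *in* $\mathcal C^*$. *On signed measures of total mass* $0$, *its derivative at* $Q$ *is integration against a continuous function* $S[Q;\cdot]$ *with mean* $0$ *under* $Q$.

PROOF. For $\tilde Q\in\mathcal C^*$ and $|\beta|\le2$, the moments $\tilde Q(x^\beta e^{-h})$ are smooth in $(h,\tilde Q)$. The right side of (2.5) is a smooth function of these moments on the open set where $Z>0$ and $C\ne0$.

By Lemma 2.1, we may choose $t_1$ with $r(t_1)>1/3$ for $Q$. For $\tilde Q$ near $Q$, the solution exists on $[0,t_1]$ and is continuously differentiable in $(t,\tilde Q)$ (see Dieudonné (1960), Chapter X). Since $r'(t)>0$, the implicit function theorem makes $t(r)$ continuously differentiable in $(r,\tilde Q)$ for $\varepsilon\le r\le1/3$. Integration over $r$ gives the first assertion.

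The map $x\mapsto\delta_x$ is continuous into $\mathcal C^*$, and a signed measure $\Delta$ is the Bochner integral $\int\delta_x\,d\Delta(x)$. Hence we may take $S[Q;x]$ to be the derivative applied to $\delta_x-Q$. □

We define $\sigma_u(S,Q)$ from $S[Q;\cdot]$ as before. Relation (2.4) then holds for $S$.

THEOREM 2.1. *The functional* $T$ *has a differential at every* $F\in\mathcal F_d$.

PROOF. Let $\|\Delta\|_*$ be the supremum of $|\int f\,d\Delta|$ over smooth $f$ with $\int|\partial^\beta f|\,dx\le1$ for all $|\beta|\le d+1$. Such $f$ satisfy

$$f(x)=(-1)^d\int_{y\ge x}\partial_1\cdots\partial_df(y)\,dy,$$

and the same formula holds for their first derivatives. It follows that $\|\Delta\|_*\le\|\Delta\|_\infty$, and that $x\mapsto\delta_x$ is bounded and Lipschitz for $\|\cdot\|_*$.

It therefore suffices to show, with $\Delta=G-F$, that $T(G)-T(F)$ equals a $\|\cdot\|_*$-bounded linear function of $\Delta$ plus $o(\|\Delta\|_*)$. The influence curve is then obtained as in Lemma 2.2.

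Since $P\{X_1\ne X_2\}\ge1/2$, the values $\tau(s,F)$, $s_0\le s\le\theta$, lie in the interior of a compact interval $J\subset(0,\infty)$. The function $w_{\tau,\Delta}(x)$, and each of its derivatives in $(\tau,x)$, is $O(\|\Delta\|_*)$ uniformly on $J\times R^d$. Now

$$s(\tau,G)-s(\tau,F)=-2\int w_{\tau,\Delta}\,dF-\int w_{\tau,\Delta}\,d\Delta.$$

Given $\eta>0$, choose a smooth $\zeta$ of compact support with $0\le\zeta\le1$ and $\int(1-\zeta)dF\le\eta$. Then $\int\zeta w_{\tau,\Delta}\,d\Delta=O(\|\Delta\|_*^2)$, and

$$\Big|\int(1-\zeta)w_{\tau,\Delta}\,d\Delta\Big|\le\sup|w_{\tau,\Delta}|\,\big[2\eta+O(\|\Delta\|_*)\big].$$

Thus $\int w_{\tau,\Delta}\,d\Delta=o(\|\Delta\|_*)$ uniformly on $J$. Since $\partial s(\tau,F)/\partial\tau$ is continuous and positive on $J$, inversion gives, uniformly in $s_0\le s\le\theta$,

$$\tau(s,G)-\tau(s,F)=\left.\frac{2\int w_{\tau,\Delta}\,dF}{\partial s(\tau,F)/\partial\tau}\right|_{\tau=\tau(s,F)}+o(\|\Delta\|_*).\tag{2.11}$$

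Next choose a ball $B_0$ outside which $w_{\tau,F}\le1/4$ for all $\tau\in J$. For small $\|\Delta\|_*$, the functions $\chi(w_{\tau,G})$ vanish outside $B_0$. Take a larger ball $B$, and a smooth $\zeta$ equal to $1$ on $B_0$ and supported in the interior of $B$. As an element of $\mathcal C^*$, the measure $\chi(w_{\tau,G})^2G$ is

$$f\mapsto\int f\,\zeta\,\chi(w_{\tau,F}+w_{\tau,\Delta})^2\,d(F+\Delta).$$

This element is continuously differentiable in $(\tau,\Delta)$. Indeed, composition with $\chi^2$ is a smooth operation on $\mathcal C$, and $(f,f_1,\Delta)\mapsto\int ff_1\zeta\,d\Delta$ is a bounded trilinear form. Normalization preserves continuous differentiability.

By (2.9), the atoms of $F^{[s]}$ have mass less than $2/3$. Lemma 2.2, (2.11) and the chain rule now give the required expansion for $S(G^{[s]})-S(F^{[s]})$. It is uniform in $s$, because $\{F^{[s]}:s_0\le s\le\theta\}$ is compact in $\mathcal C^*$. Integration in (2.10) completes the proof. □

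**3. An inequality for perturbations of the process.** Let $Q$ have bounded support and not be a point mass. Let $a$ be bounded, with $\int a\,dQ=0$ and $\int a^2dQ=1$. Start the process (2.5) from $(1+\eta a)Q$, and let $D$ denote differentiation in $\eta$ at $\eta=0$, *with the time $t$ held fixed*. Then $Dq_t=a_tq_t$, where $a_t=a-Dh_t$. Put

$$U(t)=\int a_t^2\,dq_t,\qquad W(t)=\int_0^t\!\!\int a_v^2\,g_v\,dq_v\,dv.$$

These measure the perturbation in the surviving mass and in the discarded mass, respectively.

LEMMA 3.1. *For all* $t\ge0$,

$$U(t)+W(t)\le Z_t^{-4},\tag{3.1}$$

$$[Dr(t)]^2\le r(t)\,W(t).\tag{3.2}$$

PROOF. We omit the subscript $t$, except on $a_t$. Since $\int(x-m)dq=0$,

$$Dm=Z^{-1}\int(x-m)a_t\,dq,\qquad DC=\int(x-m)(x-m)^\top a_t\,dq.\tag{3.3}$$

By (2.5),

$$\frac{\partial a_t}{\partial t}=-(x-m)^\top(DM)(x-m)+2(Dm)^\top M(x-m).$$

Also $\partial q/\partial t=-gq$. Therefore

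$$(U+W)'=2\int a_t\frac{\partial a_t}{\partial t}\,dq=-2\langle DM,DC\rangle+4Z\,(Dm)^\top M(Dm).$$

Since $M$ is the gradient of the convex function $\Psi$, we have $\langle DM,DC\rangle\ge0$. By (3.3), the Schwarz inequality and (2.6),

$$Z^2(Dm)^\top M(Dm)=\Big|\int M^{1/2}(x-m)a_t\,dq\Big|^2\le U\int g\,dq=-Z'U.$$

Hence $(U+W)'\le-4(Z'/Z)(U+W)$. So $Z^4(U+W)$ is nonincreasing, which proves (3.1).

Finally, $Dr(0)=0$, and by (2.6) and (3.3),

$$(Dr)'=\langle M,DC\rangle=\int a_t\,g\,dq.$$

The measure $g_v\,dq_v\,dv$ on $R^d\times[0,t]$ has total mass $r(t)$. The Schwarz inequality gives (3.2). □

REMARK. The matrix $M$ may be very sensitive to the data, particularly when $d$ is large. The proof uses only the sign of the term containing $DM$, which is why no dimension appears. If the center $m$ were fixed, $\Psi(C)$ would be a convex function of the square root of the density, and (2.5) would be its gradient flow up to a constant change of time. The contraction property of such flows is classical (Brézis (1973)). The factor $Z^{-4}$ accounts for the motion of the center. □

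**4. Application to robust estimation of location.**

4.0. *Preliminary remarks.* We bound the variance and bias of $S$, and transfer the bounds to $T$. We then take up the lower bound and finite samples. Put

$$K_0=\frac{\int(1-r)^{-4}\omega(r)\,dr}{(1-3\varepsilon)\kappa^2},\qquad K(\varepsilon)=\frac{(1+26\varepsilon)^2}{1-\varepsilon^2/2}\,K_0.\tag{4.1}$$

We have $\int r\omega\,dr=\varepsilon\log(1/\varepsilon)+O(\varepsilon)$ and $\int r^2\omega\,dr=O(\varepsilon)$. Hence both constants have the form (1.5). Both are bounded for $\varepsilon\le1/10$.

4.1. *The variance of $S$.*

LEMMA 4.1. *Let* $Q$ *have bounded support and no atom of mass* $2/3$ *or more. Then, for every* $u$,

$$\sigma_u^2(S,Q)\le K_0\,u^\top C_{(\varepsilon)}u\le K_0\operatorname{Var}_Q(u^\top X).$$

PROOF. Perturb $Q$ as in Section 3. Let $Y(x)=u^\top(x-m_{(\varepsilon)})$, where $m_{(\varepsilon)}$ is computed from the unperturbed $Q$ and is held fixed. Apart from a constant, $\kappa u^\top S$ is the integral against $\omega$ of $\int Y\,dq_{(r)}$.

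The derivative in $\eta$ of the time $t(r)$ is $-Dr(t)/\Psi(C_t)$. Thus, at $t=t(r)$,

$$\frac d{d\eta}\int Y\,dq_{(r)}=\int Ya_t\,dq_t+Dr(t)\int Y\,\frac{g_t\,dq_t}{\Psi(C_t)}.$$

Put $V(r)=\int Y^2dq_{(r)}$. By (2.6), $g_tq_t/\Psi(C_t)$ is a probability measure, and the integral of $Y^2$ with respect to it is $-V'(r)$. Lemma 3.1 and the Schwarz inequality give

$$\Big|\frac d{d\eta}\int Y\,dq_{(r)}\Big|\le(VU)^{1/2}+(-rV'W)^{1/2}\le[V(r)-rV'(r)]^{1/2}(1-r)^{-2}.\tag{4.2}$$

Since $(V-rV')/r^2=-(V/r)'$, we have

$$\int_\varepsilon^{1/3}[V(r)-rV'(r)]\,\omega(r)\,dr=\frac\varepsilon{1-3\varepsilon}\Big[\frac{V(\varepsilon)}\varepsilon-3V(\tfrac13)\Big]\le\frac{V(\varepsilon)}{1-3\varepsilon}.\tag{4.3}$$

Integrate (4.2) against $\omega$ and apply the Schwarz inequality once more. Since $V(\varepsilon)=u^\top C_{(\varepsilon)}u$, the first assertion follows from (2.4). The second is (2.1). □

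4.2. *Behavior under contamination.* The next lemma is a continuous-time form of the usual analysis of filtering: while the covariance is large, the discarded mass consists mostly of contamination. Compare Diakonikolas *et al.* (2017) and Zhu, Jiao and Steinhardt (2022).

LEMMA 4.2. *Let* $P$ *have mean* $\mu$ *and covariance matrix at most* $\lambda I$. *Let* $Q$ *have bounded support, with* $\rho(Q,P)\le\gamma_1<\varepsilon_1=\varepsilon-\varepsilon^2/2$. *Put* $\Lambda=\varepsilon/(\varepsilon_1-\gamma_1)$. *Then*

$$C_{(\varepsilon)}\le2\Lambda\lambda I,\qquad|S(Q)-\mu|\le26\,(\varepsilon\Lambda\lambda)^{1/2}.\tag{4.4}$$

PROOF. Let $\nu=Q\wedge P$, so that $Z(\nu)\ge1-\gamma_1$. Put $\nu_r=(dq_{(r)}/dQ)\,\nu$ and $\beta(r)=Z(\nu_r)$.

For the first inequality we may assume that level $\varepsilon$ is reached, since otherwise $C_{(\varepsilon)}=0$. Fix $r\le\varepsilon$. Write $Z,m,M,g$ for the quantities at level $r$, and let $e=m(\nu_r)-m$. By (2.1) and (2.3),

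$$\int g\,d\nu_r=\langle M,C(\nu_r)\rangle+\beta\,e^\top Me\le2\lambda+\beta\,e^\top Me.$$

If $\beta<Z$, the measure $q_{(r)}-\nu_r$ has mean $m-\beta e/(Z-\beta)$. Jensen's inequality, applied to this measure and to $\nu_r$, yields

$$\Psi(C_{(r)})=\int g\,dq_{(r)}\ge\frac Z{Z-\beta}\,\beta\,e^\top Me.$$

If $\beta=Z$, then $e=0$. In either case, since $C_{(r)}\ge C_{(\varepsilon)}$,

$$-\beta'(r)=\frac{\int g\,d\nu_r}{\Psi(C_{(r)})}\le\frac{Z-\beta}Z+\frac{2\lambda}{\Psi(C_{(\varepsilon)})}.$$

As $Z=1-r$, it follows that

$$\frac d{dr}(2Z\beta-Z^2)=2(Z-\beta)+2Z\beta'\ge-\frac{4\lambda Z}{\Psi(C_{(\varepsilon)})}.$$

The quantity $2Z\beta-Z^2$ is at least $1-2\gamma_1$ at $r=0$. At $r=\varepsilon$ it is at most $Z^2=1-2\varepsilon_1$. Also $\int_0^\varepsilon Z\,dr=\varepsilon_1$. Hence $\Psi(C_{(\varepsilon)})\le2\lambda\varepsilon_1/(\varepsilon_1-\gamma_1)$, which proves the first inequality.

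Now let $\varepsilon\le r\le1/3$. The measure $\nu_r$ has mass at least $1-r-\gamma_1\ge1/2$. It is dominated by $q_{(r)}$ and by $P$, whose masses exceed its own by at most $\gamma_1$ and $r+\gamma_1$, respectively. Two applications of (2.2) give

$$|m_{(r)}-\mu|\le2(2\gamma_1\Lambda\lambda)^{1/2}+2[(r+\gamma_1)\lambda]^{1/2}\le6(r\Lambda\lambda)^{1/2}.$$

Insert this in (2.7), using $\kappa\ge2/3$ and $\int r^{1/2}\omega\,dr\le2\varepsilon^{1/2}/(1-3\varepsilon)$. □

4.3. *Passage from $S$ to $T$.* Let $\mathcal Q(F)$ be the convex set of distributions $Q$ with bounded support and $Q\le F/(1-4\theta)$. If $F\in\mathcal F_d$, Lemmas 2.2 and 4.1 apply to all its members.

LEMMA 4.3. *Let* $F\in\mathcal F_d$. *If* $\sigma_u(S,Q)\le L$ *for all* $Q\in\mathcal Q(F)$, *then* $\sigma_u(T,F)\le(1+26\varepsilon)L$.

PROOF. For $Q_0,Q_1\in\mathcal Q(F)$ and $0<\alpha<1$, put $Q_\alpha=(1-\alpha)Q_0+\alpha Q_1$. This measure dominates $\alpha(Q_1-Q_0)^+$ and $(1-\alpha)(Q_1-Q_0)^-$. Therefore

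$$\int\Big[\frac{d(Q_1-Q_0)}{dQ_\alpha}\Big]^2dQ_\alpha\le\frac{\rho(Q_0,Q_1)}{\alpha(1-\alpha)}.$$

Integration along the segment gives

$$|u^\top[S(Q_1)-S(Q_0)]|\le\pi L\,\rho(Q_0,Q_1)^{1/2}.\tag{4.5}$$

Put $f(s)=u^\top[S(F^{[s]})-S(F^{[s_0]})]$ for $s_0\le s\le\theta$. This function is continuously differentiable. By (2.9) and (4.5), $|f(s)|\le9L\sqrt s$.

Now perturb $F$ to $(1+\eta a)F$, with $a$ as in (2.4). Let $D$ here denote the derivative at $\eta=0$ with $\tau$ held fixed. By the chain rule, the derivative of $u^\top S(F^{[s]})$ with $s$ held fixed is

$$D[u^\top S(F^{[s]})]-b(s)f'(s),\tag{4.6}$$

where

$$b(s)=Ds(\tau,F)=E\big\{[a(X_1)+a(X_2)]\,[1-e^{-\tau|X_1-X_2|^2}]\big\},\qquad\tau=\tau(s,F).$$

Consider the first term of (4.6), writing $w=w_{\tau,F}$. The derivative of the measure $\chi(w)^2F$ has density $a+2\chi'(w)Dw/\chi(w)$ with respect to that measure. We have $|Dw|\le1$, and $\chi'(w)$ vanishes outside a set of $F$-measure at most $4s$. The density therefore has norm at most $1+20\sqrt s$ in $L^2(\chi(w)^2F)$. After normalization, the first term is bounded in absolute value by

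$$L(1+20\sqrt\theta)(1-4\theta)^{-1/2}\le L(1+21\sqrt\theta).$$

For the second term, put $R=|X_1-X_2|^2$. Then $ds/d\tau=E\{Re^{-\tau R}\}$. By the Schwarz inequality,

$$\int_0^\theta b'(s)^2ds\le\int_0^\infty E\{[a(X_1)+a(X_2)]^2Re^{-\tau R}\}\,d\tau\le2.$$

Since $b(0+)=0$, we get $b(\theta)^2\le2\theta$. Hardy's inequality also gives $\int_0^\theta(b/s)^2ds\le8$. Integrate by parts, using $f(s_0)=0$ and $\int_{s_0}^\theta ds/s=1/\theta$:

$$\Big|\int_{s_0}^\theta bf'\,\frac{ds}s\Big|\le9L\Big[\sqrt2+\int_{s_0}^\theta\Big(|b'|+\frac{|b|}s\Big)\frac{ds}{\sqrt s}\Big]\le9L\big[\sqrt2+3\sqrt2\,\theta^{-1/2}\big]\le51L\theta^{-1/2}.$$

By (2.10), $\sigma_u(T,F)\le L(1+72\sqrt\theta)\le L(1+26\varepsilon)$. □

4.4. *Asymptotic normality, almost sure behavior and efficiency of $T(F_n)$.*

DEFINITION. A functional $T$ *resists a proportion $\gamma$ of outliers* if, for every bounded set $B$, it is bounded on $\{F:F(B)\ge1-\gamma\}$. □

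THEOREM 4.1. *Let* $0<\varepsilon\le1/10$ *and* $d\ge1$. *Let* $T$ *be given by* (2.10), *and* $K(\varepsilon)$ *by* (4.1).

(i) *For independent observations on any* $F\in\mathcal F_d$, *relations* (1.1) *and* (1.2) *hold.*

(ii) *For every* $F\in\mathcal F_d$ *and every* $u\in R^d$,

$$u^\top\Sigma(T,F)u\le K(\varepsilon)\operatorname{Var}_F(u^\top X).\tag{4.7}$$

(iii) *Let* $P$ *have mean* $\mu$ *and covariance matrix at most* $\lambda I$. *Let* $F$ *be any distribution with* $\rho(F,P)\le\gamma<\varepsilon-\varepsilon^2$, *and put* $\Lambda=\varepsilon/(\varepsilon-\varepsilon^2-\gamma)$. *Then*

$$|T(F)-\mu|\le26\,(\varepsilon\Lambda\lambda)^{1/2}.\tag{4.8}$$

*In particular,* $T$ *resists a proportion* $\gamma$ *of outliers. If, further,* $F\in\mathcal F_d$, *then*

$$\Sigma(T,F)\le2K(\varepsilon)\Lambda\lambda\,I.\tag{4.9}$$

PROOF. (i) For any distribution on $R^d$, we have $\|F_n-F\|_\infty=O_p(n^{-1/2})$ (Kiefer and Wolfowitz (1958)). Also $\|F_n-F\|_\infty=O((n^{-1}\log\log n)^{1/2})$ w.p.1 (Kiefer (1961), Richter (1974)). Theorem 2.1 therefore reduces both assertions to the corresponding ones for $n^{-1}\sum T[F;X_i]$. These are the central limit theorem and the law of the iterated logarithm for bounded independent summands with a common distribution. This is the argument of Boos and Serfling (1977), Theorems 2.1 and 2.2.

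(ii) For $Q\in\mathcal Q(F)$, we have $\operatorname{Var}_Q(u^\top X)\le\operatorname{Var}_F(u^\top X)/(1-4\theta)$. Apply Lemmas 4.1 and 4.3.

(iii) Every $Q\in\mathcal Q(F)$ satisfies $\rho(Q,P)\le\gamma+\varepsilon^2/2$. Apply Lemma 4.2 with this value of $\gamma_1$. Averaging its second conclusion in (2.10) gives (4.8). Its first conclusion, with Lemmas 4.1 and 4.3, gives (4.9). For resistance, take $P$ to be $F$ conditioned on $B$. □

REMARKS. (i) If $\gamma=\varepsilon/2$, then $\Lambda\le5/2$, and (4.8) gives (1.4). The order cannot be improved. For $|x|^2=\lambda/\gamma$, the distributions $\delta_0$ and $(1-\gamma)\delta_0+\gamma\delta_x$ both have covariance matrix at most $\lambda I$, and their means differ by $\sqrt{\gamma\lambda}$.

(ii) Let $P\in\mathcal F_d$ be as in part (iii) and centrally symmetric. Then $T(P)=\mu$ by equivariance, so (4.7) at $P$ compares two estimators of the same quantity. Moreover, (4.9) and the argument for (4.5) give $|T(F)-\mu|\le c\,[\lambda\rho(F,P)]^{1/2}$ whenever $F\in\mathcal F_d$ and $\rho(F,P)\le\varepsilon/2$, with an absolute constant $c$. □

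4.5. *Necessity of the logarithm.* On the line, a trimmed mean acts on its influence curve by Winsorizing. In high dimension, outliers can be arranged so that the data in one tail of a linear combination must be discarded outright. The next proof exploits this. It assumes no equivariance and no quantitative bound on the bias. Let $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

THEOREM 4.2. *Let* $0<\gamma<1/2$ *and* $\Phi(-k)=\gamma$. *Suppose that for every* $d$ *there is a functional* $T$ *on the distributions on* $R^d$ *such that*

(a) $T(F)$ *lies in the closed convex hull of the support of* $F$;

(b) $T$ *resists a proportion* $\gamma$ *of outliers;*

(c) *at every* $F\in\mathcal F_d$, $T$ *has a differential and satisfies* (1.3), *with* $K$ *not depending on* $d$ *or* $F$.

*Then*

$$K\ge[1-\gamma-k\varphi(k)]^{-1}.\tag{4.10}$$

PROOF. Fix $\eta>0$. Choose a continuously differentiable $\psi$, with $|\psi(z)|\le|z|$, such that $\psi(z)=z$ for $z\ge-k-\eta$ and $\psi(z)=0$ for $z\le-k-2\eta$.

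Let $\ell\ge\max(2,1/\eta)$ be an integer. Let $z_1<\dots<z_d$ be the grid of spacing $1/\ell$ from $-\ell$ to $2\ell$; this determines $d$. Let $\xi$ be standard normal. For $0\le t\le\ell$, let $f_i(t)$ be the probability that $z_i$ is the grid point nearest to $\xi+t$. Then $f_i(t)\le1/3$. Also $f_i'(t)$ is the integral of $\xi$ over the same event, so that

$$\sum_i f_i'(t)^2/f_i(t)\le1.\tag{4.11}$$

Put $x_i=R_ie_i$, where the $e_i$ are the coordinate vectors and $R_i>0$. Let $F_t=\sum f_i(t)\delta_{x_i}$. By (a), $T(F_t)=\sum v_i(t)x_i$ with $v_i\ge0$ and $\sum v_i=1$. By (c) and (4.11), the $v_i$ have bounded derivatives.

We choose $R_d,R_{d-1},\dots,R_1$ in this order, starting with $R_d=1$. If $z_i-t\le-k-\eta$, then $f_1(t)+\dots+f_i(t)\le\gamma$. In that case (b) bounds $|T(F_t)|$ by a number depending only on $x_{i+1},\dots,x_d$. Taking $R_i$ large therefore ensures $v_i(t)\le1/(\ell d)$ for all such $t$. With these choices,

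$$\sum_iv_i(t)\psi'(z_i-t)\ge1-(1+\sup|\psi'|)/\ell,\qquad0\le t\le\ell.\tag{4.12}$$

Next we show that

$$v_i(t)\le\sqrt K f_i(t).\tag{4.13}$$

Let $G$ be $F_t$ conditioned on the complement of $x_i$. The distributions $(1-\alpha)G+\alpha\delta_{x_i}$, $0\le\alpha\le f_i(t)$, lie in $\mathcal F_d$. The Fisher information for $\alpha$ is $1/[\alpha(1-\alpha)]$. For $u=e_i/R_i$, the variance of $u^\top X$ is $\alpha(1-\alpha)$. By (c), the derivative of $u^\top T$ along this segment is at most $\sqrt K$. Since $u^\top T(G)=0$ by (a), we obtain (4.13).

Now fix $t$, and choose $u$ so that $u^\top x_i=\psi(z_i-t)$ for all $i$. By (c) and (4.11),

$$\sum_iv_i'(t)\psi(z_i-t)\le\Big[K\sum_if_i(t)\psi^2(z_i-t)\Big]^{1/2}.\tag{4.14}$$

As $\ell\to\infty$, the right side tends to $[K\,E\psi^2(\xi)]^{1/2}$, uniformly in $t$. The integral of the left side over $[0,\ell]$ equals

$$\Big[\sum_iv_i(t)\psi(z_i-t)\Big]_0^\ell+\int_0^\ell\sum_iv_i(t)\psi'(z_i-t)\,dt.$$

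By (4.13), the first term has absolute value at most $2\sqrt K(E|\xi|+1)$. By (4.12), the second is at least $\ell-O(1)$. Dividing by $\ell$ and letting $\ell\to\infty$, we find $K\,E\psi^2(\xi)\ge1$. Finally, as $\eta\to0$,

$$E\psi^2(\xi)\to E\{\xi^2;\ \xi>-k\}=1-\gamma-k\varphi(k).\quad\square$$

COROLLARY. *Let* $K^*(\gamma)$ *be the infimum of the constants* $K$ *for which* (a), (b) *and* (c) *can be satisfied in all dimensions. Then, as* $\gamma\to0$,

$$2+o(1)\le\frac{K^*(\gamma)-1}{\gamma\log(1/\gamma)}\le6+o(1).$$

PROOF. For the lower bound, note that $k\varphi(k)\sim2\gamma\log(1/\gamma)$. For the upper bound, apply Theorem 4.1 with $\varepsilon=\gamma+2\gamma^2$. □

4.6. *Finite samples.* Theorem 4.1(i) concerns fixed $d$. Averaging $S$ over random weights, a device related to that of Rubin (1981), gives a variance bound which requires no relation between $n$ and $d$.

Let $z$ be uniform on $[0,1]^n$ and independent of the sample. Put $\Omega=\{|z|^2\ge n/4\}$, and define

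$$Q_z=|z|^{-2}\sum_{i=1}^nz_i^2\delta_{X_i},\qquad T_n^*=E_z\{S(Q_z)\mid\Omega\}.$$

The statistic $T_n^*$ is nonrandomized, symmetric in the observations, and equivariant under similarity transformations.

LEMMA 4.4. *For a fixed sample,* $f(z)=u^\top S(Q_z)$ *is continuous on* $[0,1]^n\setminus\{0\}$ *and locally Lipschitz on* $(0,1)^n$. *Almost everywhere,*

$$|\nabla f(z)|^2\le4K_0|z|^{-2}\operatorname{Var}_{Q_z}(u^\top X).\tag{4.15}$$

PROOF. Continuity was noted in subsection 2.1. We may assume that the sample points are not all equal. A motion of $z$ at unit speed perturbs $Q_z$ by a density $a$ with $\int a^2dQ_z\le4/|z|^2$. Thus (4.15) would follow from Lemma 4.1, except that $Q_z$ may have a large atom.

To allow for this, replace $S$ by $S_t$. Since $\min\{t(r),t\}$ is locally Lipschitz in the weights, uniformly in $r$, so is $S_t$. We may differentiate under the integral sign, ignoring the single level $r=r(t)$.

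Normalize so that $\int a^2dQ_z=1$. By (4.2) and (4.3), applied on a subinterval, the levels $r<r(t)$ contribute at most $[K_0\operatorname{Var}_{Q_z}(u^\top X)]^{1/2}$. If there are levels $r>r(t)$, then $Z_t\ge2/3$. By (3.3), (3.1) and (2.6), these levels contribute at most

$$\kappa^{-1}Z_t|u^\top Dm_t|\le\kappa^{-1}|u|\,[\Psi(C_t)U(t)]^{1/2}\le4|u|\,t^{-1/2}.$$

Integrate these bounds along segments in $z$, and let $t\to\infty$ using (2.8). □

THEOREM 4.3. *There is an absolute constant* $c$ *such that the following hold for all* $0<\varepsilon\le1/10$, $n\ge8$ *and* $d\ge1$.

(i) *For independent observations on any* $F$, *and any* $u$ *with* $\operatorname{Var}_F(u^\top X)<\infty$,

$$\operatorname{Var}(u^\top T_n^*)\le\frac cn\operatorname{Var}_F(u^\top X).$$

(ii) *For any data set, let a subset of at least* $(1-\varepsilon/8)n$ *points have mean* $\mu$ *and covariance matrix at most* $\lambda I$. *Then* $|T_n^*-\mu|\le c\sqrt{\varepsilon\lambda}$.

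PROOF. (i) Let $z^{(i)}$ be $z$ with its $i$-th coordinate set to $0$. Put $Y_i=E_z\{f(z^{(i)})\mid\Omega\}$, which does not depend on $X_i$. The inequality of Efron and Stein (1981) gives

$$\operatorname{Var}(u^\top T_n^*)\le\sum_iE(u^\top T_n^*-Y_i)^2.$$

Since $E|z|^2=n/3$ and $|z|^2\le n$, we have $P(\Omega)\ge1/9$. On $\Omega$ we have $|z^{(i)}|^2\ge n/4-1\ge n/8$. Bounding $|f(z)-f(z^{(i)})|$ by the integral of $|\partial_if|$ over the whole range of the $i$-th coordinate, we get

$$|u^\top T_n^*-Y_i|\le9\,E_z\{|\partial_if|;\ |z|^2\ge n/8\}.$$

Square, sum over $i$, and apply (4.15). For each $z$, the expectation of $\operatorname{Var}_{Q_z}(u^\top X)$ over the sample is at most $\operatorname{Var}_F(u^\top X)$. This proves (i).

(ii) Let $P_z$ be formed like $Q_z$ from the given subset alone. On $\Omega$, every weight in $Q_z$ is at most $4/n$. Hence $\rho(Q_z,P_z)\le\varepsilon/2$, and $P_z$ has covariance matrix at most $5\lambda I$. Lemma 4.2 gives $|S(Q_z)-m(P_z)|\le c\sqrt{\varepsilon\lambda}$. By exchangeability of the weights, $E_z\{m(P_z)\mid\Omega\}=\mu$. □

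4.7. *Comparisons with other results.* The univariate model for (4.7) is the bound of Bickel (1965) and Bickel and Lehmann (1975). Bickel (1964) found that coordinatewise robust estimators can lose essentially all their efficiency under strong dependence. Multivariate lower bounds on efficiency are known for rank tests in elliptical families (Hallin and Paindaveine (2002)) and in some other structured families (Deb, Bhattacharya and Sen (2021)). We know of no earlier functional shown to resist a fixed proportion of outliers and to satisfy (1.3), with constants free of $d$ and without assumptions on the shape of $F$.

Dudley, Sidenko and Wang (2009) establish Fréchet differentiability, on a weakly open dense set, for affine equivariant $t$-functionals of location and scatter. Joint M-functionals of this kind have breakdown point of order at most $1/d$ (see Maronna (1976)). He and Simpson (1993) show that locally linear estimators have contamination sensitivity growing like $\sqrt d$. There is no conflict with Theorem 4.1, which bounds the covariance of the influence curve and not its supremum. Our use of the Hellinger geometry follows the viewpoint of Beran (1977).

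The process (2.5) is not new as an algorithm. Filtering is due to Diakonikolas *et al.* (2016, 2017); see also Steinhardt, Charikar and Valiant (2018). Dong, Hopkins and Li (2019) replace the leading eigenvector by a smooth matrix function. Cheng *et al.* (2020) and Zhu, Jiao and Steinhardt (2022) relate robust mean estimation to gradient methods. These papers bound the error of estimation, and Lemma 4.2 is of their kind. What is added here is the differential, Lemma 3.1, the averaging identity (4.3), and the resulting upper and lower bounds on efficiency.

Lugosi and Mendelson (2021) give a multivariate trimmed mean with optimal deviation bounds under contamination. Lugosi and Mendelson (2024) obtain direction-dependent deviation bounds under a moment equivalence condition. Neither result is a covariance inequality of the form (1.3) for a fixed functional. Other notions of stability are studied by Iverson *et al.* (2026) and Jaffe *et al.* (2026), the latter through Hellinger–Kantorovich geometry.

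Several limitations remain. The functional $T$ is not affine equivariant, although (4.7) is an affine invariant requirement. The bias bound has the optimal order for populations with bounded covariance, but not for the smaller normal model. We have given no rate of normal approximation when $d$ grows with $n$. Finally, the Corollary determines the order of $K^*(\gamma)-1$, but places its leading constant only between $2$ and $6$.
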